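# Sequence-length-independent Step Complexity of Masked Diffusion Models: the vocabulary costs a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models can write many tokens per network evaluation. For general data, however, the known guarantees on Lipschitz observables need at least as many steps as there are tokens. We determine what a masked sampler can achieve when its denoiser is chosen freely, as in distillation. For sequences of length $d$ over a large vocabulary of size $S$, the minimax per-token Hamming–Wasserstein error of $N$ steps is $\Theta(\min\{1,\log S/N\})$ whenever $N\le\min\{cd,S^a\}$, for any fixed $a<1$. Hence $\Theta(\min\{d,\log S/\varepsilon\})$ steps are necessary and sufficient for a small per-token error $\varepsilon\ge S^{-a}$. The upper bound holds for every distribution and uses the ordinary random-order sampler. The lower bound holds for every denoiser and allows adaptive unmasking. The exact score, by contrast, can need $\Omega(d)$ steps for constant error. We also prove an upper bound in terms of token entropy that involves neither $d$ nor $S$.

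The proofs have four ingredients: 1. a controlled adjoint equation whose minimizers define the denoiser; 2. a thinning coupling whose cost is linear in relative entropy; 3. a minimax argument over observables that reduces all latent randomness to a few seed tokens; and 4. a random conflict graph that forces a sampler to lose entropy or make mistakes.

## 1 Introduction

A masked diffusion model starts from a fully masked sequence and fills it in over several steps (Austin et al., 2021; Lou et al., 2024; Sahoo et al., 2024). Tokens written in the same step are conditionally independent and are never revised. Distillation retrains the denoiser so that few such steps give good samples (Deschenaux & Gulcehre, 2025; Hayakawa et al., 2025). How few steps can suffice?

Kan et al. (2026) proposed to study discrete diffusion through observables and to ask for bounds that survive large vocabularies. Their adjoint-equation analysis covers every integral probability metric (IPM) and is free of $S$. It sees an observable only through its supremum norm, so a weak metric costs as much as total variation (TV). For Hamming–Wasserstein error $W_1\le\varepsilon d$, it gives $O(d\log(d/\varepsilon))$ steps. They name sharper IPM step complexities and the choice of loss as directions for further work.

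Other results leave this gap open. With the exact denoiser, the forward Kullback–Leibler (KL) divergence per token is $O(\log S/N)$ (Li & Cai, 2025; Lavenant & Zanella, 2025). We will see that this is compatible with a constant error in a bigram frequency. The linear lower bounds in Table 1 all use criteria under which one wrong token can spoil a sequence.

**Table 1: Worst-case step counts for masked diffusion.** The target is $p$ and the output law is $q$.

| Reference | Denoiser | Criterion | Steps |
|---|---|---|---|
| **This work, Cor. 3.8** | **Arbitrary** | $W_1\le\varepsilon d$ | $\Theta(\min\{d,\log S/\varepsilon\})$ |
| **This work, Prop. 3.7** | Exact, standard sampler | $W_1\le\varepsilon d$ | $\Omega(d)$ |
| Kan et al. (2026) | Accurate score | $W_1\le\varepsilon d$ | $O(d\log(d/\varepsilon))$ |
| Li & Cai (2025); Lavenant & Zanella (2025) | Exact | $\mathrm{KL}(p\Vert q)\le\varepsilon d$ | $O(\log S/\varepsilon)$ |
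| Feng et al. (2025) | Nearly exact | Sequence error rate | $\Omega(d)$ |
| Chen & Wang (2026) | Approximate oracle | TV | $\widetilde\Omega(d)$ |
| Wen et al. (2026) | Learned, deterministic unmasking | $\mathrm{KL}(p\Vert q)\le\varepsilon$ | $\Omega(d)$ |

This paper makes three contributions.

- We show that **every distribution can be generated in a number of steps independent of its length**. The standard sampler reaches per-token error $O(\log S/N)$ with a suitable denoiser. It needs no remasking, extra positions or latent input.
- We prove a **matching lower bound for all denoisers**, with adaptive unmasking allowed. In particular, a worst-case step bound that is free of $S$ must be linear in $d$, even in this weak metric.
- We show that **the minimizer of the score entropy loss can be far from optimal**. For fixed $S$ and $\varepsilon$, it can need $\Omega(d)$ steps where another denoiser needs $O(1)$.

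Two technical points account for the sharp rate.

- The usual transport–entropy coupling loses a square root. Our **thinning coupling** uses the freedom to leave a token masked and is linear in relative entropy.
- Our **controlled adjoint equation** optimizes the denoiser along the sampler's own trajectories. It needs no stability of the exact score, which fails in general.

## 2 Problem Formulation

**Notation.** Let $\mathcal X=[S]^d$ with $S\ge2$. The mask $*$ is a symbol outside $[S]$, and $\mathbf m$ is the all-mask sequence. We write $x^i$ for an entry of $\mathbf x$, $\mathbf x^B$ for the entries in $B\subseteq[d]$, $\mathrm{Ham}$ for Hamming distance, and $\mathrm{dist}(\mathbf x,A)$ for Hamming distance to a set. Logarithms are natural. For $X\sim p$, the *token entropy* is
$$\bar H(p)=\frac1d\sum_{i=1}^dH(X^i)\le\log S .$$

**Masked Samplers.** An $N$-step masked sampler is a random sequence $\mathbf m=Y_0,Y_1,\dots,Y_N$ in $([S]\cup\{*\})^d$ in which unmasked entries never change and $Y_N\in\mathcal X$. Its *output law* is the law of $Y_N$. Idle steps are allowed. We use three classes, in increasing generality.

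1. A *standard* sampler has a fixed schedule $\eta_0,\dots,\eta_{N-1}\in[0,1]$ with $\eta_{N-1}=1$. Its *denoiser* is any map from $(t,Y_t)$ to $\nu=(\nu_1,\dots,\nu_d)\in\Delta([S])^d$. At step $t$, each masked position $i$ is independently revealed with probability $\eta_t$ and receives a token drawn from $\nu_i$. This is the usual ancestral sampler.
2. In a *factorized* sampler, the probability of revealing position $i$ may also depend on $(t,i,Y_t)$.
3. An *adaptive sampler with budget $\kappa\ge0$* draws a finite-valued auxiliary variable $J_t$ before step $t$. The entries of $Y_{t+1}$ must be independent given $\mathcal F_t=(Y_0,\dots,Y_t,J_0,\dots,J_t)$, and $H(J_0,\dots,J_{N-1})\le\kappa\,d\log S$. Factorized samplers have budget $0$.

The *exact denoiser* returns the conditional law of $X^i$ given the unmasked entries. It corresponds to the true score, which minimizes the score entropy loss (Ou et al., 2025).

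**Integral Probability Metric.** By Kantorovich duality,
$$W_1(p,q)=\min_{X\sim p,\;Y\sim q}\mathbb E\,\mathrm{Ham}(X,Y)=\max_{\mathrm{Lip}(\psi)\le1}\big(\mathbb E_p\psi-\mathbb E_q\psi\big).$$
Thus $W_1\le\varepsilon d$ means that editing an $\varepsilon$ fraction of the tokens, on average, turns the output into an exact sample. The IPM of any class $\Psi$ is at most $W_1\cdot\sup_{\psi\in\Psi}\mathrm{Lip}(\psi)$.

**Controlled Adjoint Equation.** For an integer $n\ge16$, set $L=\log(Sn)$, $T=n-15$, and
$$\eta_t=\frac4{n-t}\le\frac14\quad(0\le t<T),\qquad\eta_T=1.\tag{1}$$
Let $\mathcal Q_n$ be the set of output laws of standard samplers with this schedule. They use $n-14$ steps.

Let $K_t^\nu(\mathbf y,\cdot)$ be the kernel of step $t$ when the denoiser returns $\nu$, and put
$$\ell^\nu(\mathbf y,\mathbf z)=\sum_{i:\;y^i=*\ne z^i}\log\nu_i(z^i).$$
Let $F(\mathbf y)$ replace each mask in $\mathbf y$ by the token $1$. For a positive $\mu\in\Delta(\mathcal X)$ and $\theta>0$, define
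$$\phi_T(\mathbf y)=\mu(F(\mathbf y))^{-\theta},\qquad
\phi_t(\mathbf y)=\min_\nu\sum_{\mathbf z}K_t^\nu(\mathbf y,\mathbf z)\,e^{\theta\ell^\nu(\mathbf y,\mathbf z)}\,\phi_{t+1}(\mathbf z).\tag{2}$$
The sum is positive and continuous in $\nu$, so the minimum is attained. Equation (2) is a Kolmogorov backward equation with an entropy weight and a minimization over the denoiser.

## 3 Main Results

We make no assumption on the target distribution. All proofs are in the appendix.

### 3.1 Main Theorem

**Theorem 3.1 (Minimax Wasserstein Error of Masked Diffusion).** *Fix $a\in(0,1)$ and $\kappa\in[0,1-a)$. There are positive constants $C,c,S_0$, depending only on $a$ and $\kappa$, for which the following hold.*

**Case 1 (Upper bound).** *If $N\le\min\{d,S^a\}$, then for every $p\in\Delta(\mathcal X)$ some standard $N$-step sampler has an output law $q$ with*
$$\frac{W_1(p,q)}d\le C\,\frac{\log S}N .$$
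*Its schedule depends only on $a$, $S$ and $N$.*

**Case 2 (Lower bound).** *If $S\ge S_0$ and $N\le\min\{cd,S^a\}$, then there is $p\in\Delta(\mathcal X)$ such that the output law $q$ of every adaptive $N$-step sampler with budget $\kappa$ satisfies*
$$\frac{W_1(p,q)}d\ge c\,\min\Big\{1,\frac{\log S}N\Big\}.$$

**Remark 3.2 (Key Consequences).**

1. **Independence of the length.** One sampler serves all Lipschitz observables. For example, every statistic $\frac1d\sum_if_i(x^i,\dots,x^{i+k-1})$ with $0\le f_i\le1$ has bias at most $Ck\log S/N$.
2. **A fixed random order is optimal.** Case 1 uses the narrowest class of samplers and Case 2 the widest. Once the denoiser is optimized, adaptivity improves the worst-case rate by at most a constant factor.
3. **Small latent variables do not change the rate.** Case 2 covers mixture denoisers whose latent variables carry up to $\kappa\,d\log S$ nats in total.

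**Remark 3.3 (Decoders Covered by the Lower Bound).** A rule that selects positions deterministically from the history has budget $0$. Two further families are covered when $a<1/2$.

For an arbitrary randomized planner, let $J_t$ be the selected set. These sets have total entropy at most $d\log N\le a\,d\log S$.

Now suppose a decoder proposes tokens independently, keeps the $k$ proposals of highest model confidence, and discards the others. Let $J_t$ consist of the kept set and its lowest-ranked proposal, with ties broken by position. Each value of $J_t$ is a product event in the proposals, so the kept tokens are independent given $\mathcal F_t$. The extra entropy is at most $N\log(2dS)\le d+2cd\log S$. This fits within any $\kappa>a$ after decreasing $c$ and increasing $S_0$.

### 3.2 Approximation Lemmas

Case 1 rests on two lemmas. The first bounds the solution of (2).

**Lemma 3.4 (Rényi Bound from the Adjoint Equation).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mu\in\Delta(\mathcal X)$ be positive with $\mathrm{Lip}(\log\mu)\le\lambda$, let $n\ge16$, and let $\theta=1/(C_0(\lambda+L))$. The minimizers in (2) define $q\in\mathcal Q_n$ with*
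$$\log\sum_{\mathbf x}q(\mathbf x)^{1+\theta}\mu(\mathbf x)^{-\theta}\le\frac{d\,(1+\bar H(\mu))}n .$$

The second approximates an arbitrary target by a mixture whose index fits in a few tokens.

**Lemma 3.5 (Small Mixtures Suffice).** *There is an absolute constant $C_1\ge1$ with the following property. Let $p\in\Delta(\mathcal X)$ and $n\ge16$. Suppose that*
$$D\ge\frac{d\,(1+\bar H(p'))}n+\log n\qquad\text{whenever }\operatorname{supp}p'\subseteq\operatorname{supp}p .$$
*For every integer $M\ge e^{C_1LD}$, there are $q_1,\dots,q_M\in\mathcal Q_n$ with $W_1\big(p,\frac1M\sum_jq_j\big)\le C_1D$.*

### 3.3 A Bound Free of Both Length and Vocabulary Size

If the unmasking probabilities are also learned, the token entropy can replace $\log S$, up to logarithmic terms in $N$. No relation between $N$, $S$ and $d$ is then needed.

**Theorem 3.6 (Token Entropy Bound).** *There are absolute constants $C,C'$ such that, for all $S,N\ge2$, $d\ge1$ and $p\in\Delta(\mathcal X)$, some factorized $N$-step sampler has an output law $q$ with*
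$$\frac{W_1(p,q)}d\le\frac CN\Big[\bar H(p)+\Big(1+\frac{\log N}{\log S}\Big)\log N\Big]\le C'\,\frac{\bar H(p)+\log^2N}N .$$

### 3.4 Error Under the Exact Score

**Proposition 3.7 (The Exact Denoiser Can Need Linearly Many Steps).** *Let $d$ be even. Let $p$ be the equal mixture of the uniform law on $\mathcal X$ and the uniform law on $\{\mathbf x:x^{2j-1}=x^{2j}\text{ for all }j\}$. With the exact denoiser and any schedule of $N\le d/600$ steps, the standard sampler has $W_1(p,q)\ge d/32$.*

With equally likely reveal times, this same sampler has $\mathrm{KL}(p\Vert q)\le d\log S/N$ (Amin et al., 2026, Section 4.1). Thus zero score entropy loss and small forward KL per token do not control the Lipschitz observables of a few-step sampler. By Theorem 3.1, a different denoiser does control them.

### 3.5 Step Complexity

Let $N^\star(d,S,\varepsilon)$ be the least $N$ such that every $p\in\Delta(\mathcal X)$ has a factorized $N$-step sampler with $W_1(p,q)\le\varepsilon d$.

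**Corollary 3.8 (Optimal Step Complexity).** *For each $a\in(0,1)$ there is $\varepsilon_0>0$ such that, for all $d\ge1$ and $S^{-a}\le\varepsilon\le\varepsilon_0$,*
$$N^\star(d,S,\varepsilon)=\Theta_a\Big(\min\Big\{d,\;\frac{\log S}\varepsilon\Big\}\Big).$$

## 4 Conclusion

In Hamming–Wasserstein distance, the worst-case number of masked diffusion steps can be made independent of the length, at a cost proportional to $\log S$. It can instead be made independent of the vocabulary, at a cost proportional to $d$. Both costs are optimal. With the standard sampler, reaching the first requires a denoiser other than the exact score.

These results concern what the sampler can express. Our denoisers are arbitrary functions, and we prove nothing about their network size or learnability. The constants are not optimized, and the lower bound needs a large vocabulary. When $N$ exceeds $S^a$, Theorem 3.6 still applies, but we do not claim that it is sharp.

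# Appendix

## A Related Work

**Convergence Analysis.** Besides Kan et al. (2026), Liang et al. (2026) give TV bounds for masked samplers, including a discretization bound that is free of $S$ and quadratic in $d$. Li & Cai (2025), Lavenant & Zanella (2025), Chen et al. (2025) and Dmitriev et al. (2026) control forward KL through the correlation of the target. All of these analyses take the denoiser to approximate the exact one.

**Lower Bounds and Few-step Generation.** Anari et al. (2024), Chen et al. (2025) and Chen & Wang (2026) prove query lower bounds when the target is accessed through an oracle. Feng et al. (2025) separate token-level from sequence-level criteria for accurate denoisers. Wen et al. (2026) allow learned predictors and deterministic adaptive rules, under a budget on total forward KL. Yoo et al. (2026) bound the factorization error of individual transitions from below. Amin et al. (2026) show that the exact denoiser is generically suboptimal for parallel sampling. Jiang et al. (2025) simulate circuits by storing random bits and intermediate values in extra positions. Our seed tokens play a similar role, but lie inside the output and count as errors.

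**Origins of the Techniques.** Coupling one coordinate at a time is due to Marton (1986). Dembo (1997) obtained transport inequalities that are linear in relative entropy by letting a coordinate match one of several samples, and our thinning uses a similar slack. The telescoping of entropies is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), which also underlies the KL bounds above. Equation (2) is a risk-sensitive Bellman equation (Howard & Matheson, 1972), which we analyze by the relative entropy method of Dupuis & Ellis (1997). The reduction to few components is soft covering (Wyner, 1975; Han & Verdú, 1993). Approximation in Hamming transport by small mixtures of simple measures was developed by T. Austin (2018; 2020), with concentrated or product measures as components.

## B Proof Sketch: From Observables to a Single Sampler

**Controlled Adjoint Equation.** To bound the minimum in (2), we may use any strategy, including one with a hidden record. Our strategy follows a true sample $X$. It looks at a few extra positions and chooses which to reveal so that the visible step has the required law. A mistake is forced only when a likelihood ratio leaves $[1/2,2]$. There, absolute error is comparable to squared Hellinger distance, so mistakes are linear in relative entropy.

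**Minimax and Seeds.** Given $\psi$, we apply Lemma 3.4 to a smoothed copy of $p$ conditioned on $\psi$ being nearly its mean or larger. The resulting sampler passes the test $\psi$ and has controlled density with respect to the smoothed target. The minimax theorem gives one mixture that passes all tests. The density bound lets us keep few components, and the first tokens of the output select one of them.

**Conflict Graph.** For the lower bound we forbid a random fraction, of order $\log S/N$, of the token pairs within groups of $O(N)$ positions. The target still has almost full entropy. An accurate sampler must therefore draw many unpredictable tokens simultaneously, and such tokens hit forbidden pairs at a comparable rate.

## C Proof of Main Theorems

### C.1 Proof of Lemma 3.4

Use minimizers of (2) as the denoiser at steps $t<T$, and write the token $1$ at step $T$. Let $\sigma$ be the vector of reveal times, and let $q_\sigma$ be the output law given $\sigma$. Along a trajectory with output $\mathbf x$, the terms $\ell^\nu$ sum to $\log q_\sigma(\mathbf x)$. Iterating (2) and using Jensen's inequality gives
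$$\phi_0(\mathbf m)=\mathbb E_\sigma\sum_{\mathbf x}q_\sigma(\mathbf x)^{1+\theta}\mu(\mathbf x)^{-\theta}\ge\sum_{\mathbf x}q(\mathbf x)^{1+\theta}\mu(\mathbf x)^{-\theta}.$$

It remains to bound $\phi_0(\mathbf m)$. Define probability kernels
$$\widehat K_t^\nu(\mathbf y,\mathbf z)\propto K_t^\nu(\mathbf y,\mathbf z)\,e^{\theta\ell^\nu(\mathbf y,\mathbf z)}\phi_{t+1}(\mathbf z).$$
For every $\nu$, the normalizing constant is at least $\phi_t(\mathbf y)$. Hence
$$\log\phi_t(\mathbf y)\le\mathbb E_{Z\sim\widehat K_t^\nu(\mathbf y,\cdot)}\big[\theta\ell^\nu(\mathbf y,Z)+\log\phi_{t+1}(Z)\big]-\mathrm{KL}\big(\widehat K_t^\nu(\mathbf y,\cdot)\,\Vert\,K_t^\nu(\mathbf y,\cdot)\big).$$

Apply Lemma D.1 to these kernels, and use its notation and its constant $C_0$. Sum the last inequality along the process it provides. Since $\log\mu$ is $\lambda$-Lipschitz,
$$\log\phi_T(Y_T)\le\theta\big(-\log\mu(X)+\lambda\,\mathrm{Ham}(X,Y_T)\big).$$
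Therefore
$$\begin{aligned}\log\phi_0(\mathbf m)&\le\theta\Big[H(X)+\mathbb E\sum_{t<T}\ell_t+\lambda\,\mathbb E\,\mathrm{Ham}(X,Y_T)\Big]-\mathcal K\\&\le\theta C_0(L+\lambda)\Big[\mathcal K+\frac{d(1+\bar H(\mu))}n\Big]-\mathcal K=\frac{d(1+\bar H(\mu))}n.\qquad\square\end{aligned}$$

### C.2 Proof of Lemma 3.5

Let $\mathcal N$ be the channel that independently resamples each token uniformly with probability $\delta=(Sn)^{-2}$. Its one-token transition probabilities lie in $[\delta/S,1]$. So for every $p'$,
$$\mathrm{Lip}(\log\mathcal Np')\le\log(S/\delta)\le3L,\qquad\bar H(\mathcal Np')\le\bar H(p')+\log2+\delta\log S\le\bar H(p')+1 .$$
Put $\bar p=\mathcal Np$, $\theta=1/(4C_0L)$, and
$$\mathcal Q^*=\Big\{q\in\mathcal Q_n:\sum_{\mathbf x}q(\mathbf x)^{1+\theta}\bar p(\mathbf x)^{-\theta}\le e^{3D}\Big\}.$$
This set is compact, because the output law depends continuously on the denoiser.

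**Step 1: One observable.** Let $\psi$ be 1-Lipschitz, and let
$$A=\{\mathbf x\in\operatorname{supp}p:\psi(\mathbf x)\ge\mathbb E_p\psi-d/n\}.$$
Since $\psi-\mathbb E_p\psi\le d$, we have $0\le d\,p(A)-(d/n)(1-p(A))$. Thus $p(A)\ge1/(n+1)$, and $\mu=\mathcal N(p(\cdot\mid A))$ satisfies $\mu\le(n+1)\bar p$.

Lemma 3.4 with $\lambda=3L$ gives $q\in\mathcal Q_n$ with $\sum q^{1+\theta}\mu^{-\theta}\le e^{2D}$. As $(n+1)^\theta\le n\le e^D$, this $q$ lies in $\mathcal Q^*$. Jensen's inequality also gives $\mathrm{KL}(q\Vert\mu)\le2D/\theta$.

Under $\mu$, the distance to $A$ is at most the number of resampled tokens. Hence
$$\mathbb E_\mu e^{L\,\mathrm{dist}(\cdot,A)}\le(1+\delta e^L)^d\le e^D .$$
The Gibbs variational inequality yields $L\,\mathbb E_q\mathrm{dist}(\cdot,A)\le2D/\theta+D$. Since $L\ge1$, we obtain
$$\mathbb E_p\psi-\mathbb E_q\psi\le d/n+\mathbb E_q\mathrm{dist}(\cdot,A)\le(8C_0+2)D .$$

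**Step 2: All observables.** The 1-Lipschitz functions vanishing at a fixed point form a compact convex set, as does $\operatorname{conv}\mathcal Q^*$. The minimax theorem and Kantorovich duality give $\bar q\in\operatorname{conv}\mathcal Q^*$ with
$$W_1(p,\bar q)\le(8C_0+2)D .$$

**Step 3: Few components.** Put $\Gamma=e^{4D/\theta}$. For $q\in\mathcal Q^*$, let $q^\circ=q\,\mathbf 1\{q\le\Gamma\bar p\}$. Markov's inequality gives
$$\|q-q^\circ\|_1\le\Gamma^{-\theta}e^{3D}=e^{-D}\le1/n .$$
Draw $q_1,\dots,q_M$ independently from a mixing distribution of $\bar q$ on $\mathcal Q^*$. Then $\operatorname{Var}q_j^\circ(\mathbf x)\le\Gamma\bar p(\mathbf x)\bar q(\mathbf x)$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1M\sum_jq_j-\bar q\Big\|_1\le\frac2n+\sum_{\mathbf x}\sqrt{\frac{\Gamma\bar p(\mathbf x)\bar q(\mathbf x)}M}\le\frac2n+\sqrt{\frac\Gamma M}.$$
With $C_1=16C_0+2$ we have $M\ge\Gamma n^2$, so some realization has $\ell^1$ error at most $3/n$. Since $W_1\le d\cdot\mathrm{TV}$, the total error is at most $(8C_0+4)D\le C_1D$. $\square$

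### C.3 Proof of Theorem 3.1

**Case 1 (Upper bound).** Put
$$\delta=\frac{12C_1}{1-a}\cdot\frac{\log S}N .$$
If $\delta>1/2$, the claim follows from $W_1\le d$. Otherwise $16\le N\le S$.

*Reserved tokens.* Let $m=\lceil S/N\rceil$, so that $S^{1-a}\le m\le2S/N$. For each position $i$, let $U_i$ consist of the $m$ tokens that are least likely under the $i$-th marginal of $p$. Their total probability is at most $2/N$. Replacing them by a fixed token outside $U_i$ turns $p$ into a law $p'$ on $\prod_i([S]\setminus U_i)$ with $W_1(p,p')\le2d/N$.

*Seed step.* The first step reveals each position $i$ with probability $\delta$ and writes a uniform token from $U_i$. Let $G$ be the revealed set. Since $d\ge N$, the Chernoff bound gives
$$\Pr(|G|<\delta d/2)\le e^{-\delta d/8}\le1/S\le1/N .$$

*Remaining steps.* Fix $G\ne[d]$ with $|G|\ge\delta d/2$. The seed $Y_1^G$ is uniform on $M=m^{|G|}$ values, and
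$$\log M\ge6C_1\,d\log^2S/N .$$
Apply Lemma 3.5 to the marginal of $p'$ on $[d]\setminus G$, identifying each $[S]\setminus U_i$ with $[S-m]$. Take $n=N$ and $D=3d\log S/N$. This $D$ is admissible because $\log N\le\log S\le d\log S/N$. The condition on $M$ holds because $\log((S-m)N)\le2\log S$.

Index the resulting $M$ samplers by the seed values, and run the selected one on $[d]\setminus G$ with schedule (1). For the other sets $G$, follow the same schedule and write arbitrary unreserved tokens.

Only the first step writes reserved tokens. The current state therefore determines $G$ and the seed, so this is a standard sampler. It uses $N-13$ steps. Averaging the couplings over $G$ gives
$$W_1(p,q)\le\frac{2d}N+\delta d+C_1D+\frac dN\le C\,\frac{d\log S}N .$$

**Case 2 (Lower bound).** Set
$$\delta=\frac{1-a-\kappa}6,\quad A=\Big\lceil\frac6\delta\Big\rceil,\quad k=AN,\quad\gamma=\min\Big\{\frac12,\frac{\delta\log S}{2k}\Big\},\quad r=\Big\lceil\frac{40\log S}\gamma\Big\rceil .$$
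Take $c\le1/A$, so that $k\le d$. Since $N\le S^a$, we can choose $S_0$ so that
$$2k\le S,\qquad2r\le S^{a+\delta},\qquad\log S\ge4/\delta .$$

*The target.* Split $[d]$ into at most $d/k$ groups with sizes in $[k,2k)$. Give each group a graph from Lemma D.2. Let $p$ be uniform on the sequences that are conflict-free in every group. For $X\sim p$,
$$H(X)\ge(1-\delta)d\log S-d .$$

Consider any adaptive sampler with budget $\kappa$. We may assume $W_1(p,q)\le\delta d$, since otherwise the claim holds. Under an optimal coupling, Fano's inequality in each coordinate gives $H(X\mid Y_N)\le d+\delta d\log S$. Thus
$$H(Y_N)\ge(1-2\delta)d\log S-2d.\tag{3}$$

*Many tokens are unpredictable.* For $x\in[S]$, let
$$\zeta_{t,i}(x)=\Pr(Y_t^i=*,\;Y_{t+1}^i=x\mid\mathcal F_t).$$
Each position is revealed once, so $\mathbb E\sum_{t,i,x}\zeta_{t,i}(x)=d$. Call the vertex $(i,x)$ *light* at step $t$ if $\zeta_{t,i}(x)\le S^{-a-\delta}$. Let $\Lambda$ be the expected sum of $\zeta_{t,i}(x)$ over all steps and light vertices.

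The chain rule and the inequality $(1-u)\log\frac1{1-u}\le u$ give
$$H(Y_N)\le\kappa d\log S+\sum_tH(Y_{t+1}\mid\mathcal F_t)\le\kappa d\log S+\mathbb E\sum_{t,i,x}\zeta_{t,i}(x)\log\frac e{\zeta_{t,i}(x)} .$$
For a vertex that is not light, $\log(e/\zeta)\le1+(a+\delta)\log S$. For a light vertex we use
$$u\log(e/u)\le u\log(1/s)+s\qquad(u\ge0,\ s>0)\tag{4}$$
with $s=1/(SN)\ge S^{-2}$. There are $NdS$ triples $(t,i,x)$, so
$$H(Y_N)\le(\kappa+a+\delta)d\log S+2\Lambda\log S+2d .$$
Comparing with (3) gives $2\Lambda\log S\ge3\delta d\log S-4d$. Hence $\Lambda\ge\delta d$.

*Bundles.* Fix a step $t$ and a group, and condition on $\mathcal F_t$. The *light mass* of position $i$ is the sum of $\zeta_{t,i}(x)$ over its light vertices, and it is at most $1$. Greedily collect positions into disjoint bundles of light mass in $[1,2)$, leaving mass less than $1$ unused. Then pair up the bundles.

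A group of total light mass $w$ yields at least $(w-3)/4$ pairs. The expected number of pairs over all steps and groups is therefore at least
$$\frac{\Lambda-3Nd/k}4\ge\frac{\delta d}8 .$$

*Conflicts.* A bundle draws at least one light vertex with probability at least $1-e^{-1}>1/2$. Given that it does, the law of the leftmost such vertex has atoms at most $2S^{-a-\delta}\le1/r$. Any such law is a convex combination of uniform laws on $r$-element subsets of its support, because these are the extreme points of the corresponding polytope.

The two bundles of a pair are independent given $\mathcal F_t$. By Lemma D.2(ii), they draw adjacent vertices with probability at least $\frac14\cdot\frac\gamma2$.

Conflicts arising from different pairs use disjoint positions, since the bundles in a step are disjoint and each position is written once. Each conflict requires at least one edit. Consequently,
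$$W_1(p,q)\ge\mathbb E\,\mathrm{dist}(Y_N,\operatorname{supp}p)\ge\frac{\gamma\delta d}{64}\ge\frac{\delta^2}{128A}\,d\,\min\Big\{1,\frac{\log S}N\Big\}.\qquad\square$$

### C.4 Proof of Theorem 3.6

If $N\ge d$, writing one token per step from the exact conditionals gives $q=p$. If $N<16$, the claim follows from $W_1\le d$. So let $16\le n=N<d$, and put
$$\omega=\frac L{\log S}=1+\frac{\log n}{\log S},\qquad b=\Big\lceil\frac{3\log n}{\log S}\Big\rceil .$$
Below, $\lesssim$ hides absolute constants. If $b\ge d$, then $W_1\le d\le b\lesssim(d/n)\log n$. We may thus assume $b<d$.

*Entropy classes.* Let $p_i$ be the marginals of $p$. On $\operatorname{supp}p$, define
$$j(\mathbf x)=\min\Big\{n,\ \Big\lceil\frac1d\sum_i\log\frac1{p_i(x^i)}\Big\rceil\Big\}.$$
Then $\mathbb E_p\,j\le\bar H(p)+1$. Let $p^{(j)}$ be $p$ conditioned on class $j$.

For $j<n$, consider any law supported within the support of a marginal of $p^{(j)}$ on a set of positions. Entropy is at most cross-entropy, so the sum of its single-token entropies is at most $dh_j$, where $h_j=\min\{j,\log S\}$. Lemma 3.5 therefore applies to every such marginal with
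$$D_j=\frac{d(1+h_j)}n+\log n,\qquad M=S^{r_j},\qquad r_j=\lceil C_1\omega D_j\rceil .$$

*The sampler.* The first step writes $b$ uniform tokens in the first $b$ positions. They take at least $n^3$ equally likely values. Rounding probabilities gives a function $J$ of these tokens, with values in the range of $j$, whose law is within $1/n$ in TV of the law of $j(X)$.

Suppose $J=j<n$ and $b+r_j<d$. The second step writes uniform tokens in the next $r_j$ positions. These select one of the $M$ samplers that Lemma 3.5 provides for the marginal of $p^{(j)}$ on the remaining positions, and we run it. In all other cases we fill the remaining positions arbitrarily. This is a factorized sampler with at most $N-12$ steps.

*The error.* Given $J=j<n$, the distance to $p^{(j)}$ is at most
$$b+r_j+C_1D_j\lesssim\omega D_j\lesssim\frac dn\,(j+\omega\log n).$$
Here we used $(1+h_j)\omega\le1+j+3\log n$ and $n\le d$. This bound also holds when $b+r_j\ge d$, and its right-hand side is at least $d$ when $j=n$. Average over $j$ and add $d/n$ for the rounding. This gives the first inequality, and the second follows from $\log S\ge\log2$. $\square$

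### C.5 Proof of Proposition 3.7

Let $\psi(\mathbf x)$ count the *mismatched* pairs, those with $x^{2j-1}\ne x^{2j}$. It is 1-Lipschitz, and
$$\mathbb E_p\psi=\frac d2\cdot\frac12\Big(1-\frac1S\Big).$$
The exact denoiser is uniform at a position whose partner is masked. It is uniform at every masked position once a mismatch is visible.

Let $\pi_t$ be the probability that a position is revealed at step $t$. Let $t_*$ be the first step with $\sum_{t\le t_*}\pi_t\ge1/8$. By Cauchy–Schwarz, $\sum_{t\le t_*}\pi_t^2\ge1/(64N)$.

Given the reveal times, the tokens in simultaneously revealed pairs are independent and uniform. So the probability that no mismatch is visible after step $t_*$ is at most
$$\Big(1-\frac1{128N}\Big)^{d/2}\le e^{-600/256}<\frac18 .$$

Fix a pair. With probability at least $3/4$, neither of its positions is revealed before step $t_*$. On that event, the pair is either revealed simultaneously or completed after step $t_*$. Hence, with probability at least $3/4-1/8$, it is revealed simultaneously or is completed when a mismatch is already visible.

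This last event is determined by the reveal times and the state before the completing step. Given it, the pair is mismatched with probability $1-1/S$. Therefore
$$W_1(p,q)\ge\mathbb E_q\psi-\mathbb E_p\psi\ge\frac d2\Big(\frac58-\frac12\Big)\Big(1-\frac1S\Big)\ge\frac d{32}.\qquad\square$$

### C.6 Proof of Corollary 3.8

Use Theorem 3.1 with exponent $a'=(1+a)/2$ and $\kappa=0$, taking $c\le C$. Since $S\ge\varepsilon_0^{-1/a}$, a small enough $\varepsilon_0<c$ ensures that $S\ge S_0$ and
$$N_1:=\lceil C\log S/\varepsilon\rceil\le S^{a'} .$$
If $N_1\le d$, Case 1 gives $N^\star\le N_1$. Sequential sampling always gives $N^\star\le d$.

For the lower bound, let $N_0=\lfloor\min\{cd,\;c\log S/(2\varepsilon)\}\rfloor$. If $N_0\ge1$, Case 2 shows that $N_0$ steps leave a per-token error of at least $\min\{c,2\varepsilon\}>\varepsilon$ for some target. Thus $N^\star\ge N_0+1$, which also holds when $N_0=0$. $\square$

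## D Proof of Auxiliary Lemmas

### D.1 The Thinning Coupling

**Lemma D.1 (Thinning Coupling).** *There is an absolute constant $C_0\ge1$ with the following property. Let $X\sim\mu$, and use schedule (1). For all $t<T$, $\nu$ and $\mathbf y$, let $\widehat K_t^\nu(\mathbf y,\cdot)$ be a distribution that is absolutely continuous with respect to $K_t^\nu(\mathbf y,\cdot)$.*

*There are finite-valued records $R_0,\dots,R_T$, each determining the earlier ones, and functions $Y_t,\nu_t$ of $R_t$, such that $Y_0=\mathbf m$ and $Y_{t+1}$ has law $\widehat K_t^{\nu_t}(Y_t,\cdot)$ given $R_t$. With*
$$\ell_t=\ell^{\nu_t}(Y_t,Y_{t+1}),\qquad\mathcal K=\sum_{t<T}\mathbb E\,\mathrm{KL}\big(\widehat K_t^{\nu_t}(Y_t,\cdot)\,\Vert\,K_t^{\nu_t}(Y_t,\cdot)\big),$$
*they satisfy*

(i) $\;\mathbb E\,\mathrm{Ham}(X,Y_T)\le C_0\big[\mathcal K+d(1+\bar H(\mu))/n\big]$;

(ii) $\;H(X)+\mathbb E\sum_{t<T}\ell_t\le C_0L\big[\mathcal K+d(1+\bar H(\mu))/n\big]$.

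*Proof.* Write $\bar H=\bar H(\mu)$. We first record an elementary fact. For $u,v\ge0$, let $w$ be the point of $[v/2,2v]$ closest to $u$. Then, with $0/0=0$,
$$|u-w|\le6(\sqrt u-\sqrt v)^2,\qquad\frac{(w-v)^2}v\le6(\sqrt u-\sqrt v)^2.\tag{5}$$
For the first bound, if $u\notin[v/2,2v]$, then $|u-w|\le|u-v|$ and $\sqrt u+\sqrt v\le(3+2\sqrt2)\,|\sqrt u-\sqrt v|$. For the second, $w$ lies between $u$ and $v$, and $(\sqrt w+\sqrt v)^2\le6v$.

**Step 1: Construction.** Let $R_0$ be constant. Fix $t<T$, write $\eta=\eta_t$, and suppress $t$ where possible. Let $\nu_i$ be the law of $X^i$ given $R_t$. These $d$ laws form the denoiser output at step $t$.

Draw fresh independent uniform variables $u_1,\dots,u_d$ on $[0,1]$, and set
$$B=\{i:u_i\le2\eta\},\qquad c_i=\mathbf 1\{u_i\le\eta/2\}.$$
We generate $Z=Y_{t+1}$ from left to right. Let $\mathcal G_i$ be generated by $R_t$, $(u_j,Z^j)_{j<i}$ and $X^{B\cap[i-1]}$. Let $\rho_i$ be the law of $X^i$ given $\mathcal G_i$. Let $\zeta_i$ be the law of the $i$-th entry under $\widehat K_t^\nu(Y_t,\cdot)$, given that the earlier entries are $Z^1,\dots,Z^{i-1}$.

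If position $i$ is unmasked in $Y_t$, set $V^i=Z^i=Y_t^i$. Otherwise, for $x\in[S]$, let $w_i(x)$ be the point of $[\eta\rho_i(x)/2,\,2\eta\rho_i(x)]$ closest to $\zeta_i(x)$. Define
$$\alpha_i=\frac{w_i(X^i)}{\rho_i(X^i)}\in[\eta/2,2\eta],\qquad V^i=\begin{cases}X^i&\text{if }u_i\le\alpha_i,\\ *&\text{otherwise.}\end{cases}$$
Then $\Pr(V^i=x\mid\mathcal G_i)=w_i(x)$ for $x\in[S]$. Using only $\mathcal G_i$, $V^i$ and fresh randomness, draw $Z^i$ so that, given $\mathcal G_i$, it has law $\zeta_i$ and is maximally coupled with $V^i$. It follows that $Z$ has law $\widehat K_t^\nu(Y_t,\cdot)$ given $R_t$.

We say that a *mistake* occurs at $i$ if $V^i\ne Z^i$. Put $e_i=(Z^i,X^i)$ in that case and $e_i=\varnothing$ otherwise. Finally, let
$$R_{t+1}=\big(R_t,(c_i,V^i,e_i)_{i\le d}\big).$$
This record determines $Z$. The construction has three further properties.

- **(a)** $R_t$ determines $X^i$ at every unmasked position of $Y_t$. Indeed, a newly written token either equals $V^i=X^i$ or comes with $e_i\ne\varnothing$.
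- **(b)** If $c_i=1$ at step $t$, then $R_{t+1}$ determines $X^i$. This follows from (a) and $\alpha_i\ge\eta/2$.
- **(c)** Position $j$ uses the value $X^j$ to form $(V^j,Z^j)$ only when $j\in B$. Hence $(c_j,V^j)_{j<i}$ is $\mathcal G_i$-measurable, and $X$ is independent of $\mathcal G_i$ given $(R_t,B\cap[i-1],X^{B\cap[i-1]})$.

**Step 2: Hellinger control.** For masked $i$, let
$$h_i=\sum_{x\in[S]}\Big(\sqrt{\zeta_i(x)}-\sqrt{\eta\rho_i(x)}\Big)^2,$$
and let $h_i=0$ otherwise. For masked $i$, (5) gives
$$\Pr(V^i\ne Z^i\mid\mathcal G_i)\le6h_i,\qquad\mathbb E\Big[\frac{(\alpha_i-\eta)^2}\eta\,\Big|\,\mathcal G_i\Big]\le6h_i.\tag{6}$$
Insert $\sqrt{\eta\nu_i(x)}$ in the definition of $h_i$, and use $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\Vert Q)$. For masked $i$, this yields
$$h_i\le2\,\mathrm{KL}\big(\zeta_i\,\Vert\,(1-\eta)\delta_*+\eta\nu_i\big)+2\eta\,\mathrm{KL}(\rho_i\Vert\nu_i).\tag{7}$$
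By the chain rule, the first terms have total expectation $2\mathcal K$ over all steps and masked positions. By (c),
$$\mathbb E\,\mathrm{KL}(\rho_i\Vert\nu_i)=H(X^i\mid R_t)-H(X^i\mid\mathcal G_i)\le H(X^i\mid R_t)-H(X^i\mid R_t,B,X^B).\tag{8}$$

**Step 3: Telescoping.** Let $\Phi_t=\sum_iH(X^i\mid R_t)$ for $t\le T$, and let $\Phi_t=0$ for $t>T$.

Suppose $t+8\le T$, and let $U$ be the set of positions with $c_i=1$ in at least one of the steps $t,\dots,t+7$. This set is independent of $(X,R_t)$. Since the schedule is increasing, $U$ contains each position independently with probability at least
$$1-(1-\eta_t/2)^8\ge1-e^{-4\eta_t}\ge2\eta_t .$$
By (b), $R_{t+8}$ determines $(R_t,U,X^U)$. An independent thinning of $U$ has the same joint law with $(X,R_t)$ as $B$. Hence
$$H(X^i\mid R_{t+8})\le H(X^i\mid R_t,U,X^U)\le H(X^i\mid R_t,B,X^B).$$
The sum of (8) over $i$ is thus at most $\Phi_t-\Phi_{t+8}$. This bound is immediate when $t+8>T$.

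The probability that $c_i=0$ in all steps before $t$ is
$$\pi_t=\prod_{s<t}\Big(1-\frac2{n-s}\Big)=\frac{(n-t)(n-t-1)}{n(n-1)}\le\Big(\frac{n-t}n\Big)^2 .$$
That event is independent of $X$, so (b) gives $\Phi_t\le\pi_t\,d\bar H$.

Set $\eta_t=0$ for $t<0$. Then $(\eta_t-\eta_{t-8})\pi_t$ is at most $4/n$ for $t<8$, and at most $32/n^2$ for $t\ge8$. Therefore
$$\sum_{t<T}\eta_t(\Phi_t-\Phi_{t+8})\le\sum_{t<T}(\eta_t-\eta_{t-8})\Phi_t\le\frac{64\,d\bar H}n .$$
Let $\Xi$ be the sum of $\mathbb Eh_i$ over all steps and positions. By (7),
$$\Xi\le2\mathcal K+128\,d\bar H/n.\tag{9}$$

**Step 4: Proof of (i).** If position $i$ never has a mistake and has $c_i=1$ at some step, then $Y_T^i=X^i$. By (6) and $\pi_T\le225/n^2\le15/n$,
$$\mathbb E\,\mathrm{Ham}(X,Y_T)\le6\Xi+15d/n .$$
Together with (9), this proves (i).

**Step 5: Proof of (ii).** The chain rule gives
$$H(X)\le\sum_{t<T}I(X;R_{t+1}\mid R_t)+\Phi_T .$$
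By the chain rule again and (c),
$$I(X;R_{t+1}\mid R_t)\le\sum_iI(X,\mathcal G_i\,;\,c_i,V^i\mid R_t)+\sum_iH(e_i).\tag{10}$$

Let $\varepsilon_i$ be the probability of a mistake at position $i$ in this step. The variable $e_i$ has at most $S(S+1)$ values other than $\varnothing$. By (4) with $s=n^{-2}$,
$$H(e_i)\le\varepsilon_i\log\big(n^2S(S+1)\big)+n^{-2}.\tag{11}$$

An unmasked position contributes nothing to the first sum in (10). For masked $i$, given $(X,\mathcal G_i)$, the pair $(c_i,V^i)$ takes the values
$$(1,X^i),\ (0,X^i),\ (0,*)\qquad\text{with probabilities}\qquad\eta/2,\ \ \alpha_i-\eta/2,\ \ 1-\alpha_i .$$
The mutual information is at most the expected KL divergence of this law from any reference law determined by $R_t$. Choose the reference that gives mass $\eta\nu_i(x)/2$ to each of $(1,x)$ and $(0,x)$, and mass $1-\eta$ to $(0,*)$. The divergence equals
$$\alpha_i\log\frac1{\nu_i(X^i)}+\mathrm{KL}\Big(\big(\tfrac\eta2,\alpha_i-\tfrac\eta2,1-\alpha_i\big)\,\Big\Vert\,\big(\tfrac\eta2,\tfrac\eta2,1-\eta\big)\Big).$$
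Since $\mathrm{KL}\le\chi^2$, the second term is at most $3(\alpha_i-\eta)^2/\eta$. With (6), we obtain
$$I(X,\mathcal G_i\,;\,c_i,V^i\mid R_t)\le\mathbb E\Big[\mathbf 1\{Y_t^i=*\ne V^i\}\log\frac1{\nu_i(X^i)}\Big]+18\,\mathbb Eh_i.\tag{12}$$

When there is no mistake at $i$, the quantity in brackets is the $i$-th term of $-\ell_t$. All terms of $-\ell_t$ are nonnegative. When there is a mistake, we use
$$\log\frac1{\nu_i(X^i)}\le\log(Sn^2)+\frac1{Sn^2\nu_i(X^i)},\qquad\mathbb E\frac1{\nu_i(X^i)}\le S .$$
So mistakes contribute at most $\varepsilon_i\log(Sn^2)+n^{-2}$ to the expectation in (12).

Now sum (10)–(12) over all steps. By (6), the $\varepsilon_i$ add up to at most $6\Xi$. Also, $\log(n^4S^2(S+1))\le4L$. Hence
$$H(X)+\mathbb E\sum_{t<T}\ell_t\le(18+24L)\,\Xi+\frac{2d}n+\frac{15\,d\bar H}n .$$
Together with (9), this proves (ii). $\square$

### D.2 The Conflict Graph

Given a graph on $[k']\times[S]$, call $\mathbf x\in[S]^{k'}$ *conflict-free* if no two of the vertices $(i,x^i)$ are adjacent.

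**Lemma D.2 (Conflict Graph).** *Let $\delta\in(0,1)$ and $k\le k'\le2k\le S$. Put $\gamma=\min\{1/2,\,\delta\log S/(2k)\}$ and $r=\lceil40\log S/\gamma\rceil$. There is a graph on $[k']\times[S]$ such that*

(i) *at least $\frac12S^{(1-\delta)k'}$ sequences are conflict-free;*

(ii) *any two sets of $r$ vertices that use disjoint sets of positions have at least $\gamma r^2/2$ edges between them.*

*Proof.* Join vertices at different positions independently with probability $\gamma$. The expected fraction of conflict-free sequences is
$$(1-\gamma)^{k'(k'-1)/2}\ge e^{-\gamma k'^2}\ge S^{-\delta k'} .$$
This fraction is at most $1$, so (i) holds with probability at least $\frac12S^{-\delta k'}$.

By the Chernoff bound and a union bound, (ii) fails with probability at most
$$(k'S)^{2r}e^{-\gamma r^2/8}\le S^{4r}S^{-5r}=S^{-r}.$$
Since $r\ge80k/\delta>k'+1$, we have $S^{-r}<\frac12S^{-\delta k'}$. Some graph therefore has both properties. $\square$
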